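# Sharp Iteration Bounds for Filter Differential Dynamic Programming when the Stagewise Rank Condition Fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of FilterDDP, a differential dynamic programming (DDP) algorithm for equality constrained optimal control, requires each stage constraint to have a full-rank Jacobian in the control of that stage. We show that the linear independence constraint qualification (LICQ) cannot replace this requirement. For every horizon $N\ge2$ we construct a problem with quadratic data whose solution satisfies LICQ and second-order sufficiency, so that Newton's method converges locally quadratically. From an open set of starting points that approaches the solution, FilterDDP never regularises, yet it needs $\Omega(\epsilon^{-(2N-3)})$ iterations to reach optimality error $\epsilon$, for every choice of step sizes in $(0,1]$. The exponent is sharp: at any solution with these two properties where $n\ge1$ stages lose rank to first order, suitable step sizes need $O(\epsilon^{-(2n-1)})$ iterations from an open set of starting points. We also prove that, under controllability and curvature conditions, one rank-deficient stage with control-affine constraints rules out linear convergence of the unregularised iteration. Finally, for $N\geq4$, any DDP method whose policy enforces the linearised stage constraints needs $\Omega(\epsilon^{-(N-3)})$ iterations on our example, provided its iterates and search directions stay bounded.

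## I. Introduction

Equality constraints enter robotic optimal control problems (OCPs) through contact, friction and inverse dynamics. DDP [3] is attractive for these problems because it simulates the nonlinear dynamics under a feedback policy at every iteration. Without constraints, this simulation does not harm the local rate: DDP converges quadratically, like Newton's method [4], and its Gauss-Newton version has the same linear rate as the corresponding shooting methods [5].

Xu, Gould and Shames [1] proved local quadratic convergence of the full steps of their constrained algorithm, FilterDDP. Xu and Shames [2] then proved its global convergence. Both proofs need the Jacobian of each stage constraint in the current control to be uniformly of full rank (Assumption (1B) of [1], Assumptions (G4) and (G5) of [2]). It is remarked in [1] that this holds under LICQ. However, LICQ for the OCP is weaker, since it lets *earlier* controls act on a constraint. For example, the contact condition $\text{gap}(x_t)\cdot\text{force}_t=0$ has zero control Jacobian whenever the gap is closed, and may still satisfy LICQ. Since LICQ and second-order sufficiency are enough for Newton's method [6, Ch. 18], it is natural to ask whether they are enough for FilterDDP.

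We show that they are not, and we determine the resulting loss.

1. On an explicit, well-conditioned OCP, FilterDDP needs $\Omega(\epsilon^{-(2N-3)})$ iterations under every step size rule (Theorem 1). From one starting point with $N=10$, a single Newton step gives error below $10^{-2}$, whereas FilterDDP needs more than $10^{23}$ iterations.
2. A matching upper bound holds, from an open set of starting points, whenever rank is lost to first order (Theorem 2).
3. The failure extends beyond the example. Under conditions met by a two-stage contact model, no unregularised run converges linearly (Theorem 3).
4. Other multiplier updates and Hessians still leave a polynomial lower bound, as long as the policy enforces the linearised constraints and the iterates and directions stay bounded (Theorem 4).

Small stagewise pivots have been noticed before. Vanroye et al. [7] point out that they can occur when the full constraint Jacobian has full rank, and avoid them in a generalised Riccati recursion. Singh et al. [8] report numerically unstable feedback gains when a one-step LICQ fails. These works concern the computation of the step, and give no iteration bounds. Our bounds hold in exact arithmetic, with the exact Newton direction as the tangent of the search arc. In spirit they follow Wächter and Biegler [9], whose example defeats a class of interior point methods regardless of step size. Their mechanism is jamming at inequality bounds, while ours is amplification of the simulation error by the feedback gains. We know of no earlier lower bound of this kind for constrained DDP.

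### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\sigma_{\min}$ for the smallest singular value, taken to be $1$ for an empty matrix. Partial derivatives such as $f_x$ and $L_u$ are evaluated at the current iterate, and those of scalar functions are rows. In Sec. V, the symbol $C$ and the constants in $O(\cdot)$ may depend on the OCP, including $N$, but not on the iterate or step size.

## II. Discrete-time Optimal Control

### A. Problem Formulation

We consider
$$
\begin{aligned}
\text{minimise}\quad&\textstyle\sum_{t=1}^N\ell_t(x_t,u_t)\\
\text{subject to}\quad&x_1=\hat x_1,\quad x_{t+1}=f_t(x_t,u_t)\ \ (t<N),\quad c_t(x_t,u_t)=0\ \ (t\le N),
\end{aligned}\tag{1}
$$
where all functions have locally Lipschitz second derivatives. Dimensions may vary with $t$, and a stage has at most as many constraints as controls. Remark 2 puts our example in the time-invariant form used in [1].

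### B. Optimality Conditions

DDP iterates satisfy the dynamics, so we regard the states as functions of the controls. An iterate is $z=(u_{1:N},\phi_{1:N})$, where $\phi_t$ is the multiplier of $c_t$. Let $L_t=\ell_t+\phi_t^\top c_t$ and $\mathcal L(z)=\sum_tL_t$. The Karush-Kuhn-Tucker (KKT) residual and its Jacobian are
$$
F(z)=\nabla\mathcal L(z)^\top,\qquad F'(z)=\begin{bmatrix}M&G^\top\\G&0\end{bmatrix}.
$$
The optimality error of [1] is $E(z)=\|F(z)\|_\infty$. The constraint Jacobian $G$ is block lower triangular. Its diagonal blocks are $A_t^\top$, where $A_t=(\nabla_uc_t)^\top$.

**Assumptions L.** The point $z^\star$ satisfies $F(z^\star)=0$, and at $z^\star$:

- (L1) $G$ has full row rank (LICQ);
- (L2) $M$ is positive definite on $\ker G$ (second-order sufficiency).

Under Assumptions L, $F'(z^\star)$ is nonsingular. Assumption (1B) of [1] asks in addition that every $A_t$ have full column rank at $z^\star$.

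We also use the *tail problem* that starts at stage $t$ from the state $x_t$. Its Hessian $M_t$ and Jacobian $G_t$ are the trailing blocks of $M$ and $G$. We write $R_t$ and $T_t$ for the derivatives in $x_t$ of its stationarity and constraint residuals. The first block rows of $G_t$ and $T_t$ are $[A_t^\top\ 0]$ and $c_x$.

## III. Background on FilterDDP

### A. Backward and Forward Passes

Starting from $\lambda_{N+1}=0$, $V_x^{N+1}=0$ and $P_{N+1}=0$, the backward pass sets $\lambda_t^\top=L_x+\lambda_{t+1}^\top f_x$. Let $W^t$ be the Hessian of $L_t+\lambda_{t+1}^\top f_t$ in $(x,u)$, and let
$$
\begin{bmatrix}C_t&B_t^\top\\B_t&H_t\end{bmatrix}=W^t+[f_x\ f_u]^\top P_{t+1}[f_x\ f_u],\qquad [Q_x\ Q_u]=[L_x\ L_u]+V_x^{t+1}[f_x\ f_u].
$$
The policy and value function are updated by
$$
K_t\begin{bmatrix}\alpha_t&\beta_t\\\psi_t&\omega_t\end{bmatrix}=-\begin{bmatrix}Q_u^\top&B_t\\c_t&c_x\end{bmatrix},\qquad K_t=\begin{bmatrix}H_t&A_t\\A_t^\top&0\end{bmatrix},\tag{2}
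$$
$$
V_x^t=Q_x+Q_u\beta_t+c_t^\top\omega_t,\qquad P_t=C_t+\beta_t^\top H_t\beta_t+B_t^\top\beta_t+\beta_t^\top B_t.\tag{3}
$$
For a step size $\gamma\in(0,1]$, the forward pass produces $z^+=z^+(\gamma)$ by applying
$$
\delta u_t=\gamma\alpha_t+\beta_t\delta x_t,\qquad\delta\phi_t=\gamma\psi_t+\omega_t\delta x_t\tag{4}
$$
along the nonlinear dynamics. Here $\delta$ denotes the new value minus the current value, and $\delta x_1=0$.

We call an iterate *regular* if, for every $t$, $A_t$ has full column rank and $H_t$ is positive definite on $\ker A_t^\top$. Each $K_t$ is then nonsingular with the inertia required in [1], so no regularisation is applied. A *run* is a sequence $z_{k+1}=z_k^+(\gamma_k)$ of regular iterates with arbitrary $\gamma_k\in(0,1]$. A lower bound for all runs therefore covers every line search. The safeguards of [1] against small steps and ill-conditioning can only end a run early.

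### B. Relation to Newton's Method

Define the *simulation defects*
$$
\Delta_{t+1}=\delta x_{t+1}-f_x\delta x_t-f_u\delta u_t=O(\|(\delta x_t,\delta u_t)\|^2).
$$
Let $S_t\xi$ be the change in $z$ obtained by applying (4) with $\gamma=0$ along the *linearised* dynamics, starting from $\delta x_t=\xi$. It is zero before stage $t$.

The next result combines the stagewise Newton recursion [10], [11] with the reading of feedback as a sensitivity correction in [8]. We include a proof to cover the multipliers.

**Proposition 1.** *At a regular iterate, $F'$ is nonsingular and*
$$
z^+(\gamma)=z+\gamma d+\sum_{t=2}^NS_t\Delta_t,\qquad d=-F'(z)^{-1}F(z).\tag{5}
$$
*The control and multiplier parts $(p,q)$ of $S_t\xi$ on stages $t,\dots,N$ satisfy*
$$
M_tp+G_t^\top q=-R_t\xi,\qquad G_tp=-T_t\xi.\tag{6}
$$

*Proof.* Given $\delta x_t$, consider the following equations for $i=t,\dots,N$, with $\eta_{N+1}=0$:
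$$
\begin{aligned}
\delta x_{i+1}&=f_x\delta x_i+f_u\delta u_i,\\
0&=\gamma c_i+c_x\delta x_i+A_i^\top\delta u_i,\\
0&=\gamma L_u^\top+W^i_{ux}\delta x_i+W^i_{uu}\delta u_i+A_i\delta\phi_i+f_u^\top\eta_{i+1},\\
\eta_i&=\gamma L_x^\top+W^i_{xx}\delta x_i+W^i_{xu}\delta u_i+c_x^\top\delta\phi_i+f_x^\top\eta_{i+1}.
\end{aligned}\tag{7}
$$
Suppose $\eta_{i+1}=\gamma(V_x^{i+1})^\top+P_{i+1}\delta x_{i+1}$, which holds for $i=N$. By (2), the middle two equations are equivalent to (4). The last equation becomes
$$
\eta_i=\gamma(Q_x^\top+B_i^\top\alpha_i+c_x^\top\psi_i)+(C_i+B_i^\top\beta_i+c_x^\top\omega_i)\delta x_i.
$$
By (2) and the symmetry of $K_i$, we have $B_i^\top\alpha_i+c_x^\top\psi_i=\beta_i^\top Q_u^\top+\omega_i^\top c_i$ and $c_x^\top\omega_i=\beta_i^\top(H_i\beta_i+B_i)$. Thus $\eta_i=\gamma(V_x^i)^\top+P_i\delta x_i$ by (3). By induction, (7) has exactly one solution, which (4) generates along the linearised dynamics.

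For $t=1$ and $\delta x_1=0$, system (7) is $\gamma F+F'\delta z=0$, with $\eta=\gamma\lambda+\delta\lambda$. For $\gamma=0$ and $\delta x_t=\xi$, it is (6). The forward pass is the same linear recursion with $\Delta_t$ added to $\delta x_t$, so (5) follows by superposition. ∎

## IV. A Lower Bound on the Iteration Count

### A. Construction

Let $N\ge2$ and $n=N-1$. Stage 1 has controls $(a,b)$. Each later stage has state $(s_t,y_t)$ and a scalar control $u_t$. The data are
$$
\begin{array}{llll}
t=1:&\ell_1=\tfrac12(a^2+b^2),&c_1=a+a^2,&f_1=(a,\ b+a^2),\\
t\ge2:&\ell_t=\tfrac12u_t^2,&c_t=y_t-s_tu_t,&f_t=(s_t,\ u_t).
\end{array}\tag{8}
$$
After eliminating the states, the constraints read
$$
a+a^2=0,\qquad b+a^2-au_2=0,\qquad u_{t-1}-au_t=0\quad(3\le t\le N).
$$
The unique global minimiser, with its multiplier, is $z^\star=0$. There $M=I$, and $G$ selects the coordinates $a,b,u_2,\dots,u_{N-1}$. Hence Assumptions L hold. The eigenvalues of $F'(z^\star)$ are $1$ and $(1\pm\sqrt5)/2$, so its condition number is below $3$ for every $N$. On the other hand, $A_t=-a$ for $t\ge2$, which vanishes at the solution.

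We follow two scalars: the control $a$, and the component $r=\partial\mathcal L/\partial b=b+\phi_2$ of $F$.

**Proposition 2.** *Every point with $0<a\le1$ is regular for (8), and*
$$
a^+=(1-\gamma\rho)a,\qquad r^+=(1-\gamma)r+g(a)(\gamma\rho a)^2,\tag{9}
$$
*where $\rho=\frac{1+a}{1+2a}\in[\frac23,1)$ and $g(a)=\sum_{i=1}^na^{-2i}$.*

*Proof.* For $t\ge2$, the matrix $A_t=-a$ is square and nonsingular. We have $H_t=1+(P_{t+1})_{yy}$, while the $y$-entry of $B_t$ and the $yy$-entry of $C_t$ vanish. Equations (2) and (3) give
$$
(\beta_t)_y=1/a,\qquad(\omega_t)_y=(P_t)_{yy}=H_t/a^2.
$$
Hence $(\omega_2)_y=(P_2)_{yy}=g(a)$. At stage 1, $A_1^\top=[1+2a\ \ 0]$ and $(H_1)_{bb}=1+g(a)>0$. This proves regularity.

The linearised first constraint gives $\delta a=-\gamma\rho a$. The only nonzero defect is $\Delta_2=(0,\delta a^2)$. Since $r$ is a linear component of $F$, the term $\gamma d$ in (5) changes it by $-\gamma r$. The term $S_2\Delta_2$ leaves $b$ unchanged and adds $g(a)\delta a^2$ to $\phi_2$. ∎

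### B. The Iteration Bound

Feasibility requires $a\to0$, but by (9) every reduction of $a$ adds a positive amount to $r$. With full steps, $r_k\to1$ if $N=2$ and $r_k\to\infty$ if $N\ge3$. Only very short steps make both scalars small.

**Theorem 1.** *Let $z_0$ be any point of (8) with $0<a_0\le1$. Put $\Lambda=1+\max\{0,-r_0\}/a_0$, and let $0<\epsilon<\min\{a_0/2,\ 1/(18\Lambda)\}$. For arbitrary step sizes in $(0,1]$, all iterates are regular, and $E(z_k)\le\epsilon$ implies*
$$
k\ \ge\ \frac{2}{9\Lambda}(4\epsilon)^{-(2N-3)}\qquad\text{and}\qquad\min_{j<k}\gamma_j\ \le\ \frac{9\Lambda}{4}(4\epsilon)^{2N-3}.
$$

*Proof.* By (9), the $a_j$ are positive and decreasing, so all iterates are regular. Suppose $E(z_k)\le\epsilon$. Then $a_k\le\epsilon$ and $r_k\le\epsilon$.

Put $\pi_j=\prod_{l=j}^{k-1}(1-\gamma_l)$, with $\pi_k=1$. Since $\rho<1$,
$$
\pi_ja_j\le a_k\le\epsilon\qquad(0\le j\le k).\tag{10}
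$$
In particular $\pi_0<\frac12$. Let $m<k$ be the largest index with $\pi_m\le\frac12$. Then $\pi_{j+1}>\frac12$ for $m\le j<k$, and
$$
\tfrac12\le1-\pi_m\le\sum_{j=m}^{k-1}\gamma_j\le1-\ln\pi_{m+1}<2.\tag{11}
$$

Unrolling (9), with $g(a)\ge a^{-2n}$ and $\rho\ge\frac23$, gives
$$
r_k\ge\pi_0r_0+\frac49\sum_{j=0}^{k-1}\pi_{j+1}\gamma_j^2a_j^{2-2n}.
$$
By (10), $\pi_0r_0\ge-(\Lambda-1)\epsilon$. Keeping only the terms with $j\ge m$, we obtain
$$
\frac29\sum_{j=m}^{k-1}\gamma_j^2a_j^{2-2n}\le\Lambda\epsilon.\tag{12}
$$

If $\gamma_m\ge\frac12$, the first term of (12) is at least $\frac1{18}>\Lambda\epsilon$, which is impossible. Hence $\gamma_m<\frac12$ and $\pi_m>\frac14$. By (10), $a_j\le a_m\le4\epsilon$ for $j\ge m$. Therefore (12) yields
$$
\sum_{j=m}^{k-1}\gamma_j^2\le\frac{9\Lambda}{8}(4\epsilon)^{2n-1}.
$$
By (11), the left side is at least $\frac12\min_j\gamma_j$. By (11) and the Cauchy-Schwarz inequality, it is also at least $1/(4k)$. Since $2n-1=2N-3$, both claims follow. ∎

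Algorithm 1 of [1] stops when the step size falls below a fixed $\gamma^{\min}>0$. By the second inequality, it therefore fails on (8) from these starting points for every sufficiently small tolerance.

**Remark 1 (a concrete comparison).** Start at $a=1/10$ with all other coordinates zero, and let $\epsilon=10^{-2}$. FilterDDP needs at least $\frac29\cdot25^{2N-3}$ iterations. This exceeds $10^9$ for $N=5$ and $10^{23}$ for $N=10$.

One Newton step suffices for every $N$. It has $\delta a=-11/120$. Its part $(b,u_{2:N})$ is the least-norm solution of $b-u_2/10=1/120$ and $u_{t-1}=u_t/10$, so it has norm at most $1/120$. The matrix of these equations has $\sigma_{\min}\ge9/10$, so $\|\phi_{2:N}\|\le1/108$. Also $|\phi_1|=|1/120+\phi_2/5|/1.2<1/100$. As $F$ is quadratic, the new residual is its quadratic part evaluated at the step. Every component is thus at most $\delta a^2+|\delta a|/100<10^{-2}$ in absolute value.

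**Remark 2 (variants).** For time-invariant data, use the state $(s,y,\iota)$, the control $(a,b)$ and $\hat x_1=(0,0,1)$, with
$$
\ell=\tfrac12(a^2+b^2),\qquad f=(s+\iota a,\ b+\iota a^2,\ 0),\qquad c=\iota(a+a^2)+y-sb.
$$
This only adds decoupled controls at the stages $t\ge2$, and (9) is unchanged.

Theorem 1 also holds for the classical DDP Hessians, in which $V_x^{t+1}$ replaces $\lambda_{t+1}^\top$ in $W^t$, and for the Gauss-Newton choice $W^t=\nabla^2\ell_t$. In both cases the computation of $g(a)$ is the same, and (7) still gives $\gamma r+\delta b+\delta\phi_2=0$.

**Remark 3 (when the assumptions of [1] hold).** Replace $c_t$ by $y_t-(\sigma_0+s_t)u_t$ for $t\ge2$, where $0<\sigma_0\le\frac12$. The assumptions of [1] now hold near $z^\star=0$. At this point $M=I$, and the singular values of $G$ lie in $[\frac12,\frac32]$. A full step gives $r^+=g(\sigma_0+a)\delta a^2$. Letting $z=(a,0,\dots,0)\to0$ shows that the constant in the quadratic convergence estimate, measured in $z$, is at least $\sigma_0^{-2(N-1)}/\sqrt2$.

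## V. Convergence Analysis of FilterDDP under LICQ

We now return to a general OCP satisfying Assumptions L. Let $\sigma(z)=\prod_t\sigma_{\min}(A_t)$.

### A. Size of the Feedback Correction

**Proposition 3.** *For $z$ sufficiently close to $z^\star$ with $\sigma(z)>0$:*

*(a) $z$ is regular;*

*(b) $\|S_t\|\le C/\sigma_{\min}(G_t)^2$, and $\|S_t\|\le C/\sigma(z)^2$;*

*(c) for all vectors $v$ and $\xi$, with $c_x$ taken at stage $t$,*
$$
(v^\top c_x\xi)^2\le C\|A_tv\|^2\,\|\xi\|\,(\|S_t\xi\|+\|\xi\|).
$$

*Proof.* By (L2), Finsler's lemma and continuity, there are $\mu,\mu'>0$ such that $M+\mu'G^\top G\succeq\mu I$ near $z^\star$. Applying this to vectors that vanish before stage $t$ gives
$$
p^\top M_tp+\mu'\|G_tp\|^2\ge\mu\|p\|^2.\tag{13}
$$

(a) Suppose the regularity conditions hold after stage $t$, and let $0\ne\zeta\in\ker A_t^\top$. Generate $p$ along the linearised dynamics from $\delta x_t=0$ and $\delta u_t=\zeta$, using $\delta u_i=\beta_i\delta x_i$ for $i>t$. Then $G_tp=0$ by (2). Moreover
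$$
p^\top M_tp=\sum_{i\ge t}(\delta x_i,\delta u_i)^\top W^i(\delta x_i,\delta u_i)=\zeta^\top H_t\zeta,
$$
because the sum telescopes by (3). This is positive by (13), which completes the backward induction.

(b) Let $(p,q)$ solve (6). Multiplying its first equation by $p^\top$ and using the second gives $q^\top T_t\xi=p^\top M_tp+p^\top R_t\xi$. By (13), the right side is at least $\frac\mu2\|p\|^2-C\|\xi\|^2$. Hence
$$
\|p\|^2\le C\|\xi\|(\|q\|+\|\xi\|).\tag{14}
$$
The first equation of (6) also gives $\sigma_{\min}(G_t)\|q\|\le C(\|p\|+\|\xi\|)$. Since $\sigma_{\min}(G_t)$ is bounded above, this and (14) prove the first bound.

Forward substitution with the pseudoinverses of the blocks $A_i^\top$ yields a right inverse of $G_t$ of norm at most $C/\sigma(z)$. This proves the second bound.

(c) The first block row of $G_tp=-T_t\xi$ gives $|v^\top c_x\xi|\le\|A_tv\|\,\|p\|$. Now apply (14). ∎

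**Corollary 1.** *If $z$ is close to $z^\star$, $\sigma(z)>0$ and $\gamma\|F(z)\|\le\sigma(z)^2$, then $z^+-z=O(\gamma\|F(z)\|)$ and*
$$
F(z^+)=(1-\gamma)F(z)+O\big(\gamma^2\|F(z)\|^2/\sigma(z)^2\big).
$$

*Proof.* Put $\vartheta=\gamma\|F(z)\|$, so that $\gamma d=O(\vartheta)$. Suppose the controls before stage $t$ change by $O(\vartheta)$. Then $\Delta_i=O(\vartheta^2)$ for $i\le t$, and so $S_i\Delta_i=O(\vartheta^2/\sigma^2)=O(\vartheta)$. By (5), the control at stage $t$ also changes by $O(\vartheta)$. Induction gives $z^+=z+\gamma d+O(\vartheta^2/\sigma^2)$, and Taylor's theorem applied to $F$ finishes the proof. ∎

### B. A Matching Upper Bound

Suppose that exactly $n\ge1$ of the matrices $A_t$ are rank deficient at $z^\star$. By (L1), $A_1$ has full rank, so $n\le N-1$. We say that rank is *lost to first order* along a unit vector $h$ if there is $\kappa>0$ such that each of these matrices satisfies $\sigma_{\min}(A_t(z^\star+eh))\ge\kappa e$ for all small $e>0$.

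**Theorem 2.** *Suppose Assumptions L hold, and $n\ge1$ stages lose rank, all to first order along $h$. There is an open set $\mathcal U$, containing $z^\star+eh$ for all small $e>0$, with the following property. For every $z_0\in\mathcal U$ and $\epsilon\in(0,1)$, some run from $z_0$ reaches $E\le\epsilon$ within $C\epsilon^{-(2n-1)}$ iterations.*

*Proof.* Let $\hat h=F'(z^\star)h/\|F'(z^\star)h\|$. The map $F$ is a diffeomorphism near $z^\star$, and singular values are Lipschitz. Hence there are small $\nu,\bar\varrho\in(0,\frac12]$ such that $\sigma(z)\ge\|F(z)\|^n/C$ on the set $\mathcal C$ of points near $z^\star$ with
$$
0<\|F\|<\bar\varrho,\qquad\big\|F/\|F\|-\hat h\big\|<\nu.
$$
Define $\mathcal U$ in the same way, with $\bar\varrho/2$ and $\nu/4$ in place of $\bar\varrho$ and $\nu$.

Fix a small $\vartheta\in(0,\frac12]$ and put $\epsilon'=\epsilon/2$. Define
$$
\varrho_0=\|F(z_0)\|,\qquad\gamma_k=\vartheta\sqrt{\epsilon'}\,\varrho_k^{\,2n-3/2},\qquad\varrho_{k+1}=(1-\gamma_k)\varrho_k,
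$$
until the first index $K$ with $\varrho_K\le\epsilon'$. We may assume $K\ge1$. For $k<K$ we have $\gamma_k\le\vartheta\varrho_k^{2n-1}\le\frac12$, so $\varrho_K>\epsilon'/2$.

We claim that $Y_k=F(z_k)/\varrho_k$ satisfies $\|Y_k-\hat h\|<\nu/2$ for all $k\le K$. This holds for $k=0$. Whenever it holds for some $k<K$, we have $z_k\in\mathcal C$ and $\frac12\le\|Y_k\|\le2$. For small $\vartheta$, Corollary 1 then applies and gives
$$
\|Y_{k+1}-Y_k\|\le C\gamma_k^2\varrho_k^{1-2n}=C\vartheta\sqrt{\epsilon'}\,\gamma_k\varrho_k^{-1/2}\le2C\vartheta\sqrt{\epsilon'}\big(\varrho_{k+1}^{-1/2}-\varrho_k^{-1/2}\big).
$$
These bounds sum to at most $3C\vartheta$, where $C$ is independent of $\vartheta$, $\epsilon$ and $z_0$. Choosing $\vartheta\le\nu/(12C)$ proves the claim by induction. Thus all iterates are regular, and $E(z_K)\le2\varrho_K\le\epsilon$.

To count the iterations, put $m=2n-\frac32>0$. For $k<K$,
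$$
\varrho_{k+1}^{-m}-\varrho_k^{-m}\ge m\gamma_k\varrho_k^{-m}=m\vartheta\sqrt{\epsilon'}.
$$
Hence $K\le(2/\epsilon')^m/(m\vartheta\sqrt{\epsilon'})=O(\epsilon^{-(2n-1)})$. ∎

The step sizes in this proof are prescribed. We do not claim that the filter line search selects them.

**Corollary 2.** *For (8), from every starting point in an open set with $z^\star$ on its boundary, the least number of iterations over all step size sequences is $\Theta(\epsilon^{-(2N-3)})$ as $\epsilon\to0$.*

*Proof.* In (8), $N-1$ stages lose rank to first order along the positive $a$-axis. Apply Theorems 1 and 2 on $\mathcal U\cap\{0<a<1\}$. ∎

### C. A Single Rank-Deficient Stage

We next consider a failure of the rank condition that is confined to one stage.

**Assumptions D.** At $z^\star$, for some stage $\tau\ge2$:

- (D1) $A_\tau v=0$ for a unit vector $v$;
- (D2) $G_t$ has full row rank for every $t\ne\tau$.

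Condition (D2) is a controllability condition: every other tail problem satisfies LICQ. Let $\Gamma$ be the Hessian at the solution of
$$
(x,u)\mapsto v^\top c_x^\star\,f_{\tau-1}(x,u),
$$
where $c_x^\star$ is the state Jacobian of $c_\tau$ at the solution. If $\tau=2$, the state $x_1$ is fixed and we take the Hessian in $u$ alone. Some curvature is needed for a negative result, because (5) is a damped Newton step when the dynamics are affine.

**Theorem 3.** *Suppose Assumptions L and D hold.*

*(i) Let $\zeta$ be the derivative of $(x_{\tau-1},u_{\tau-1})$ at $z^\star$ along a unit vector $h$, and suppose $\zeta^\top\Gamma\zeta\ne0$. If regular points $z_j\to z^\star$ satisfy $(z_j-z^\star)/\|z_j-z^\star\|\to h$, then*
$$
\liminf_j\|z_j^+(1)-z^\star\|>0.
$$

*(ii) If $\Gamma$ is positive or negative definite and $c_\tau$ is affine in $u$, then every infinite run satisfies*
$$
\sum_k\|z_k-z^\star\|^{1/2}=\infty.
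$$
*In particular, no run converges linearly to $z^\star$.*

*Proof.* Let $z$ be regular, and suppose that $e=\|z-z^\star\|$ and $e^+=\|z^+-z^\star\|$ are small. By (D2) and Proposition 3(b), the maps $S_t$ with $t\ne\tau$ are bounded. Also $d=O(e)$, and every defect is $O((e+e^+)^2)$. Solving (5) for the remaining term gives $S_\tau\Delta_\tau=O(e+e^+)$. Proposition 3(c) then yields
$$
(v^\top c_x\Delta_\tau)^2\le C\|A_\tau v\|^2\,\|\Delta_\tau\|\,(e+e^+).\tag{15}
$$

(i) Suppose that $z_j^+(1)\to z^\star$ along a subsequence, and take $z=z_j$. Newton's direction satisfies $d=z^\star-z+O(e^2)$. The maps $S_t$ with $t<\tau$ are bounded, so induction over the stages in (5) gives $u_t^+=u_t^\star+O(e^2)$ for $t<\tau$. Consequently $(\delta x_{\tau-1},\delta u_{\tau-1})=-e\zeta+o(e)$. By Taylor's theorem,
$$
\Delta_\tau=O(e^2),\qquad v^\top c_x\Delta_\tau=\tfrac12e^2\zeta^\top\Gamma\zeta+o(e^2).
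$$
Since $A_\tau v=O(e)$, inequality (15) bounds $e+e^+$ away from zero. This is a contradiction.

(ii) Put $e_k=\|z_k-z^\star\|$ and suppose that $\sum_k\sqrt{e_k}<\infty$, so that $z_k\to z^\star$. Let $\chi_k$ be the distance of the state $x_\tau$ at iteration $k$ from $x_\tau^\star$. As $A_\tau$ depends only on $x_\tau$, we have $\|A_\tau v\|\le C\chi_k$. Regularity therefore implies $\chi_k>0$.

Let $\delta_k$ be the norm of the change in $(x_{\tau-1},u_{\tau-1})$ at iteration $k$. For large $k$, Taylor's theorem and the definiteness of $\Gamma$ give
$$
|v^\top c_x\Delta_\tau|\ge\delta_k^2/C,\qquad\|\Delta_\tau\|\le C\delta_k^2,\qquad|\chi_{k+1}-\chi_k|\le C\delta_k.
$$
Substituting the first two bounds into (15) shows that $\delta_k^2\le C\chi_k^2(e_k+e_{k+1})$. Hence
$$
|\chi_{k+1}/\chi_k-1|\le C(\sqrt{e_k}+\sqrt{e_{k+1}}).
$$
The right side is summable, so $\chi_k$ has a positive limit. This contradicts $z_k\to z^\star$. ∎

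If $\Gamma_{uu}\ne0$, the condition in (i) holds for almost every $h$. The contraction proved in [1] then fails along almost every direction of approach through regular points.

**Remark 4 (a contact model).** Take $N=2$ with no constraint at stage 1. Let the gap be $x_2=u_1+u_1^2$, the constraint $x_2u_2=0$, and the cost $\frac12u_1^2+\frac12(u_2-1)^2$. At the solution $u=(0,1)$, $\phi=0$, we have $M=I$, $G=[1\ \ 0]$ and $\Gamma=2$. Both parts of Theorem 3 apply.

## VI. Extension to Other Constrained DDP Methods

Theorem 1 uses the multiplier feedback $\omega_t$. We now show that changing or removing this feedback does not restore fast convergence. Consider any method that simulates the nonlinear dynamics under $\delta u_t=\gamma\alpha_t+\beta_t\delta x_t$, with $\gamma\in(0,1]$ and
$$
A_t^\top\alpha_t=-c_t,\qquad A_t^\top\beta_t=-c_x.\tag{16}
$$
These relations say that the policy enforces the linearised stage constraints, which is the principle behind projection and null space policies [12], [13]. The policy is otherwise arbitrary. Its *search direction* is the derivative of the new controls in $\gamma$ at $\gamma=0$.

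**Theorem 4.** *Apply such a method to (8) with $N\ge4$ and $0<a_0\le1$. Suppose that the $u_N$-components of all iterates and search directions are at most $D>0$ in absolute value. Let*
$$
0<\epsilon<\min\{a_0/2,\ (36D)^{-2/(N-3)}/6\}.
$$
*If iterate $k$ satisfies $|c_1|\le\epsilon$, then $k\ge(4\epsilon)^{-(N-3)}/(36D)$.*

*Proof.* By (16), $a$ still obeys (9). Thus (10) and (11) hold, with the same definitions of $\pi_j$ and $m$. Relation (16) also forces $(\beta_t)_y=1/a$ for $t\ge2$. The defect $\Delta_2=(0,\delta a^2)$ therefore adds $a^{-n}\delta a^2$ to $u_N$. Writing $d_N$ for the $u_N$-component of the search direction,
$$
u_N^+=u_N+\gamma d_N+\gamma^2\rho^2a^{2-n}.
$$
Summing over iterations $m,\dots,k-1$ and using (11) gives
$$
\frac49\sum_{j=m}^{k-1}\gamma_j^2a_j^{2-n}\le4D.\tag{17}
$$

Suppose $\gamma_m\ge\frac12$. Then (17) implies $a_m^{n-2}\ge1/(36D)$. By (9) and (10), $a_m^2/3\le a_{m+1}<2\epsilon$. Together these contradict the choice of $\epsilon$.

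Hence $\gamma_m<\frac12$ and, as in Theorem 1, $a_j\le4\epsilon$ for $j\ge m$. Since $\sum_{j=m}^{k-1}\gamma_j^2\ge1/(4k)$, inequality (17) gives $(4\epsilon)^{2-n}\le36Dk$. Finally, $n-2=N-3$. ∎

Near $z^\star$, the bound on the search direction holds whenever that direction solves the linearised problem with Hessian approximations that are bounded and uniformly positive definite on $\ker G$.

## VII. Conclusion and Future Work

The stagewise rank assumption in the local theory of FilterDDP cannot be weakened to LICQ. On a well-conditioned problem, the quadratic rate gives way to an iteration count of order $\epsilon^{-(2N-3)}$, even with the best possible step sizes. The cause is the feedback in the forward pass, which amplifies the simulation defects while the Newton direction remains well behaved.

Our lower bounds do not cover methods that relax the linearised constraints, such as augmented Lagrangian DDP or regularisation triggered before $K_t$ becomes singular. Nor do they cover restoration phases, or recursions that pass small pivots to earlier stages as in [7]. They suggest that a solver meant to work under LICQ alone should use a device of this kind. It remains open whether the exponent in Theorem 4 is sharp, and whether definiteness can be weakened in Theorem 3(ii).

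## References

[1] M. Xu, S. Gould and I. Shames, "Line-search filter differential dynamic programming for optimal control with nonlinear equality constraints," arXiv:2504.08278, 2025.

[2] M. Xu and I. Shames, "Global convergence of a line-search filter differential dynamic programming method," arXiv:2606.01487, 2026.

[3] D. H. Jacobson and D. Q. Mayne, *Differential Dynamic Programming*. Elsevier, 1970.

[4] D. M. Murray and S. J. Yakowitz, "Differential dynamic programming and Newton's method for discrete optimal control problems," *J. Optim. Theory Appl.*, vol. 43, pp. 395–414, 1984.

[5] K. Baumgärtner, F. Messerer and M. Diehl, "Local convergence behaviour of generalized Gauss-Newton multiple shooting, single shooting and differential dynamic programming," arXiv:2301.04047, 2023.

[6] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed. Springer, 2006.

[7] L. Vanroye, J. De Schutter and W. Decré, "A generalization of the Riccati recursion for equality-constrained linear quadratic optimal control," arXiv:2302.14836, 2023.

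[8] S. Singh, J.-J. Slotine and V. Sindhwani, "Optimizing trajectories with closed-loop dynamic SQP," arXiv:2109.07081, 2021.

[9] A. Wächter and L. T. Biegler, "Failure of global convergence for a class of interior point methods for nonlinear programming," *Math. Program.*, vol. 88, pp. 565–574, 2000.

[10] J. F. A. de O. Pantoja, "Differential dynamic programming and Newton's method," *Int. J. Control*, vol. 47, pp. 1539–1553, 1988.

[11] J. C. Dunn and D. P. Bertsekas, "Efficient dynamic programming implementations of Newton's method for unconstrained optimal control problems," *J. Optim. Theory Appl.*, vol. 63, pp. 23–38, 1989.

[12] M. Giftthaler and J. Buchli, "A projection approach to equality constrained iterative linear quadratic optimal control," in *Proc. IEEE-RAS Int. Conf. Humanoid Robotics*, pp. 61–66, 2017.

[13] C. Mastalli, S. P. Chhatoi, T. Corbères, S. Tonneau and S. Vijayakumar, "Inverse-dynamics MPC via nullspace resolution," *IEEE Trans. Robot.*, vol. 39, 2023.
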